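\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\cC{\mathcal{C}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}\def\cQ{\mathcal{Q}}\def\cY{\mathcal{Y}}
\def\bE{\mathbb{E}}\def\bN{\mathbb{N}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}\def\bR{\mathbb{R}}
\def\bG{\mathbf{G}}\def\bM{\mathbf{M}}\def\bT{\mathbf{T}}
\def\hF{\widehat{F}}\def\sfa{\mathsf{a}}\def\sfb{\mathsf{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Worst-Case Models in Nonparametric Adaptive Robust Control:\\
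Sharp Growth Conditions over Finite and Infinite Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline \\[-.2em]
\textsc{Abstract}: \ & We study the adaptive robust control problem of Bayraktar and Chen, in which actions lie in a compact set and nature picks the law of the noise from a Wasserstein ball around the running empirical distribution. The radius may be any positive continuous function of the sample. Over a finite horizon we obtain the Bellman principle and a Borel optimal control for every lower semicontinuous loss, bounded or not, when the dynamics are continuous in the state and action and only Borel in the noise. A worst-case model can fail to exist, even for a Lipschitz loss. For continuous dynamics and losses we construct an explicit weight $w$ on noise paths, and prove that a continuous envelope $h\geq0$ guarantees a worst-case model for all losses below it if and only if $h=o(w)$. The worst-case selector can then be taken Borel and finitely supported. For scalar noise and the Brownian bridge radius of Bayraktar and Chen, the condition is sublinear growth. For that radius, at confidence levels of at least $80\%$, we also treat the infinite horizon. All continuous problems with nonnegative sublinear losses weighted by $\beta_t$ have a finite value and a saddle point if and only if $\sum_t\beta_tt^{\lambda}<\infty$, where $\lambda>1$ solves an explicit equation.\\[1em]
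\textsc{Keywords:} \ & adaptive robust control, Wasserstein distance, worst-case model, dynamic programming, measurable selection, P\'olya urn.\\
\textsc{MSC2010:} \ & 49L20, 49J55, 93E20, 93E35, 90C39, 90C47, 91G10\\[1em]
\hline
\end{tabular}}

\tableofcontents

\section{Introduction}

This paper determines the growth conditions under which the nonparametric adaptive robust control problem has a solution for both players. Adaptive robust control was introduced in \cite{BCC19}. A controller plays against nature, and at each date nature chooses the law of the next noise variable from a confidence region that is recomputed from the observations. Bayraktar and Chen \cite{BC22} made the method nonparametric by using a Wasserstein ball around the empirical distribution, with a radius calibrated from the sample through a Brownian bridge. Their main result \cite[Theorems 2.5 and 2.7]{BC22} concerns a finite horizon, scalar noise, continuous dynamics and a continuous loss, which the proof takes to be bounded below. It states that the value function is lower semicontinuous (l.s.c.) and solves the Bellman equations, that a Borel optimal control exists, and that a universally measurable worst-case model selector exists. Our references are to the arXiv version of that paper.

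The last of these assertions needs a further hypothesis. A Wasserstein ball is weakly compact, but the integral of an unbounded loss need not be weakly upper semicontinuous on it. This is well understood for a single period. An example without a worst-case distribution appears in \cite{MEK18}, necessary and sufficient conditions are given in \cite{GK23}, and finitely supported maximizers are studied in \cite{GK23,YKW22}. Example~\ref{ex:fail} shows that the failure occurs under the assumptions of \cite{BC22}.

For several periods, the results known to us give sufficient conditions. Neufeld and Sester \cite{NS24} obtain optimal controls and worst-case measures for balls with path dependent centers. They use deterministic radii and, in the version we cite, a Lipschitz objective whose order of growth is strictly below the order of the Wasserstein distance. Mirmominov and Wiesel \cite{MW24} prove a Bellman principle for balls of fixed radius around the kernels of a reference process. Their cost is l.s.c.\ and is either bounded below or subject to a similar growth restriction. Both papers allow more general centers than we do. Infinite horizon problems are studied in \cite{Yan21,NSS23,WB26}, with balls that are not recomputed from a growing sample. In the adaptive problem, an outlier produced by nature becomes an atom of every later center, and it can enlarge every later radius. The admissible growth of the loss is decided by this feedback.

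We improve the theorem of \cite{BC22} in three steps. Theorem~\ref{thm:dpp} establishes its conclusions about the value and the controller with no lower bound on the loss and no continuity in the noise. The loss need only be l.s.c., the dimension and the Wasserstein order are arbitrary, and the radius is any positive continuous function of the sample.

Theorem~\ref{thm:main} is our main result. For continuous models it identifies the exact threshold for the existence of a worst-case model, in terms of an explicit weight $w$ on noise paths. If the positive part of the loss is $o(w)$, locally uniformly in the initial state and uniformly in the actions, then the value is continuous and the game has a Borel Markovian saddle point. Nature needs at most one atom more than the sample size. Below any nonnegative continuous envelope that is not $o(w)$ there is a model with finite value and no worst case. For the radius of \cite{BC22}, $w$ grows linearly. The necessity statement is about envelopes: an individual loss of critical growth may still have a worst case.

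Theorem~\ref{thm:infinite} removes the finite horizon for the radius of \cite{BC22} at confidence level $1-\alpha\geq0.8$. It covers continuous models with nonnegative running losses that are sublinear in the noise and weighted by $\beta_t$. The exact condition is $\sum_t\beta_tt^\lambda<\infty$, where $\lambda$ solves \eqref{eq:lambda}. For the value $\alpha=0.1$ used in \cite{BC22} we have $1.64<\lambda<2.15$. The exponent comes from Proposition~\ref{prop:exponent}, by which the largest expected radius that nature can bring about \emph{grows} like $t^{\lambda-1}$.

Sections~\ref{sec:sets} and~\ref{sec:problem} describe the uncertainty sets, the game and the weight $w$. The Bellman equations are treated in Section~\ref{sec:solution}, worst-case models in Section~\ref{sec:worst}, and the infinite horizon in Section~\ref{sec:infinite}. Section~\ref{sec:utility} applies the results to utility maximization with unbounded utilities.

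\section{Nonparametric Stochastic Control under Model Uncertainty}

Let $E$ be an open subset of a Euclidean space and let $A$ be a nonempty compact metric space. The controlled process follows
\[
X_{t+1}=S_t(X_t,\varphi_t,Z_{t+1}),
\]
where the noise $Z$ is observed and takes values in $\bR^d$. Throughout, $S_t:E\times A\times\bR^d\to E$ is Borel, $S_t(\cdot,\cdot,z)$ is continuous for every $z$, and the loss $\ell:E\to(-\infty,\infty]$ is l.s.c. We call the model \emph{continuous} if every $S_t$ is jointly continuous and $\ell$ is finite and continuous. We call it \emph{uncontrolled} if $A$ is a singleton. The horizon $T\geq1$ is finite, except in Section~\ref{sec:infinite}.

An integral is set equal to $-\infty$ when the negative part of the integrand is not integrable. For a path $z=z_{1:t}$ we put $|z|=\max_{s\leq t}|z_s|$. We write $f\asymp g$ if $cg\leq f\leq Cg$ for some constants $0<c\leq C<\infty$.

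\subsection{Empirical Distribution and Uncertainty Sets}\label{sec:sets}

Fix $p\geq1$ and let $d_W$ be the Wasserstein distance of order $p$ on $\cP_p(\bR^d)$. The historical sample has size $t_0\geq2$, and $n_t=t_0+t$. Let $\Theta_t$ be the set of empirical distributions of $n_t$ points that are not all equal. Convergence in $(\Theta_t,d_W)$ is convergence of suitably labelled sample points, and $\Theta_t$ is $\sigma$-compact. The empirical distribution evolves through the continuous maps
\[
\hF_{t+1}=R_t(\hF_t,Z_{t+1}),\qquad R_t(\mu,z)=\frac{n_t\mu+\delta_z}{n_t+1}.
\]
Given continuous radii $r_t:\Theta_t\to(0,\infty)$, the uncertainty sets are
\[
\cC_t(\mu)=\{F\in\cP_p(\bR^d):d_W(F,\mu)\leq r_t(\mu)\}.
\]

The choice made in \cite{BC22} will be called the \emph{bridge radius}, and the term includes the assumption $d=p=1$. If $\zeta_1\leq\dots\leq\zeta_n$ is the sample behind $\mu$, with $n=n_t$, then
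\begin{equation}\label{eq:bridge}
r_t(\mu)=\frac{(1-\alpha)\text{-quantile of }H(\mu)}{\sqrt n},\qquad
H(\mu)=\sum_{i=1}^{n-1}|B(i/n)|\,(\zeta_{i+1}-\zeta_i).
\end{equation}
Here $B$ is a Brownian bridge and $0<\alpha<1$. A constant sample has bridge radius zero and leads to a deterministic problem, which is why such samples are left out. We denote by $D(\mu)$ the diameter of $\supp\mu$, and put $D_t=D(\hF_t)$.

\begin{lemma}\label{lem:radius}
The bridge radius is continuous on $\Theta_t$, and $r_t(\mu)\asymp D(\mu)$ with constants that depend only on $n_t$ and $\alpha$.
\end{lemma}

\begin{proof}
The vector $(B(i/n))_{0<i<n}$ has a positive density on $\bR^{n-1}$. Hence the distribution function of $H(\mu)$ is strictly increasing on $[0,\infty)$. If $\mu_j\to\mu$, then $H(\mu_j)\to H(\mu)$ almost surely, so the quantiles converge. Moreover $H(\mu)/D(\mu)$ lies between $\min_{0<i<n}|B(i/n)|$ and $\max_{0<i<n}|B(i/n)|$, whose quantiles are positive and finite.
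\end{proof}

The reduction to $n_t+1$ atoms in the next lemma is known, see \cite{GK23,YKW22}. We include the argument because our integrands have no regularity.

\begin{lemma}\label{lem:atoms}
Let $\mu\in\Theta_t$ and let $g:\bR^d\to(-\infty,\infty]$ be Borel. The supremum of $\int g\,dF$ over $F\in\cC_t(\mu)$ is unchanged if $F$ is required to have at most $n_t+1$ atoms and no other mass. It is also unchanged if $F$ is required to be finitely supported with $d_W(F,\mu)<r_t(\mu)$.
\end{lemma}

\begin{proof}
Write $n=n_t$, $r=r_t(\mu)$ and $\mu=\frac1n\sum_i\delta_{\zeta_i}$. Take $F\in\cC_t(\mu)$ with $\int g^-dF<\infty$, and $m\in\bN$. Disintegrating an optimal coupling gives $F=\frac1n\sum_iF_i$ with $\frac1n\sum_i\int|z-\zeta_i|^pdF_i\leq r^p$. The mean of an integrable random vector is a finite convex combination of its values \cite{Ric57}. We may therefore replace each $F_i$ by a finitely supported law that gives the same integrals to $g\wedge m$ and $|z-\zeta_i|^p$.

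Now keep the atoms fixed and maximize the integral of $g\wedge m$ over their nonnegative weights. This is a linear program on a polytope with $n$ equality constraints and one budget constraint. An optimal vertex has at most $n+1$ nonzero weights. It defines $F'\in\cC_t(\mu)$ with $\int g\,dF'\geq\int g\wedge m\,dF$. Letting $m\to\infty$ proves the first claim.

The law $(1-\varepsilon)F'+\varepsilon\mu$ is within distance $(1-\varepsilon)^{1/p}r$ of $\mu$. Since $\int g\,d\mu>-\infty$, letting $\varepsilon\downarrow0$ proves the second claim.
\end{proof}

\subsection{The Adaptive Robust Control Problem}\label{sec:problem}

The augmented state $Y_t=(X_t,\hF_t)$ takes values in $E_t=E\times\Theta_t$. With $y=(x,\mu)$, its transition map is
\[
\bG_t(y,a,z)=(S_t(x,a,z),R_t(\mu,z)).
\]
Fix a starting time $t$ and a state $y\in E_t$. A \emph{control} $\varphi$ chooses the action at each time $s\geq t$ as a universally measurable function of $Z_{t+1:s}$. A \emph{model selector} $\psi$ chooses the conditional law of $Z_{s+1}$ in $\cC_s(\hF_s)$, as a universally measurable function of $Z_{t+1:s}$ and of the actions up to and including time $s$. They are \emph{Markovian} if they have the forms $\varphi_s(Y_s)$ and $\psi_s(Y_s,\varphi_s)$.

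A pair $(\varphi,\psi)$ determines the law of the noise \cite[Proposition 7.45]{BS78}. We write $J_t(y,\varphi,\psi)$ for the expectation of $\ell(X_T)$ under this law. The problem is
\begin{equation}\label{eq:problem}
\inf_\varphi\sup_\psi J_t(y,\varphi,\psi).
\end{equation}
A \emph{worst-case model} for $\varphi$ is a selector that attains the inner supremum. As $\psi$ varies, the law of the noise runs through a set $\cQ_t(\mu)$ that does not depend on $x$ or $\varphi$.

\begin{example}\label{ex:fail}
Take the bridge radius, $T=1$, $E=\bR$, $S_0(x,a,z)=z$ and $\ell(x)=\sqrt{1+x^2}$. Put $r=r_0(\mu)$. Since $|\ell(z)-\ell(z')|<|z-z'|$ for $z\neq z'$, every $F\in\cC_0(\mu)$ satisfies $\int\ell\,dF<\int\ell\,d\mu+r$. Moving mass $r/N$ from an atom of $\mu$ a distance $N$ to the right raises the integral by an amount that tends to $r$ as $N\to\infty$. So the value is $\int\ell\,d\mu+r$, and no worst-case model exists at any state.
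\end{example}

To measure how hard it is for nature to produce a given path, we define
\begin{equation}\label{eq:weight}
\rho_t(\mu,z)=1+\left(\frac{\dist(z,\supp\mu)}{r_t(\mu)}\right)^p,\qquad
w_t(\mu,z_{1:t})=\prod_{s=0}^{t-1}\rho_s(\hF_s,z_{s+1}),\qquad w=w_T.
\end{equation}
In the product, $\hF_0=\mu$ and $\hF_s$ is updated along $z$. All these functions are continuous.

\begin{lemma}\label{lem:weight}
\begin{enumerate}
\item[(i)] For $\mu\in\Theta_0$ and universally measurable $g:\bR^{dT}\to[0,\infty]$,
\[
\frac1{n_0\cdots n_{T-1}}\,\sup_z\frac{g(z)}{w(\mu,z)}\ \leq\ \sup_{\bQ\in\cQ_0(\mu)}\bE_\bQ[g]\ \leq\ 2^T\sup_z\frac{g(z)}{w(\mu,z)}.
\]
\item[(ii)] For the bridge radius, $w(\mu,z)\asymp1+|z|$. For radii that do not depend on the sample, $w(\mu,z)\geq c(1+|z|)^p$ with $c>0$. The constants are uniform for $\mu$ in compact sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $F\in\cC_s(\nu)$, then $\int\dist(z,\supp\nu)^pF(dz)\leq d_W(F,\nu)^p$, so $\int\rho_s(\nu,\cdot)\,dF\leq2$. Successive conditioning gives $\bE_\bQ[w]\leq2^T$, and the upper bound follows.

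For the lower bound fix a path $z$. As long as the noise has followed $z$, let nature modify $\hF_s$ by moving mass $1/(n_s\rho_s(\hF_s,z_{s+1}))$ from a nearest atom to $z_{s+1}$. The transport cost is at most $r_s(\hF_s)^p$. Off the path, let nature use $\hF_s$. The resulting law gives $z$ probability at least $1/(n_0\cdots n_{T-1}w(\mu,z))$.

(ii) Put $\Delta_s=\dist(z_{s+1},\supp\hF_s)$, so that $D_{s+1}\leq D_s+\Delta_s\leq2D_{s+1}$. For the bridge radius, Lemma~\ref{lem:radius} gives $\rho_s\asymp D_{s+1}/D_s$. The product telescopes to $w\asymp D_T/D_0\asymp1+|z|$. For deterministic radii, $w\asymp\prod_s(1+\Delta_s)^p\geq(1+\sum_s\Delta_s)^p$, and $|z|\leq\max_{\zeta\in\supp\mu}|\zeta|+\sum_s\Delta_s$.
\end{proof}

\subsection{Solution of the Bellman Equations}\label{sec:solution}

Let $\cL_t$ be the set of l.s.c.\ functions $E_t\to(-\infty,\infty]$. For $f\in\cL_{t+1}$ put
\begin{equation}\label{eq:operators}
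\bM_tf(y,a)=\sup_{F\in\cC_t(\mu)}\int f(\bG_t(y,a,z))F(dz),\qquad \bT_tf(y)=\inf_{a\in A}\bM_tf(y,a).
\end{equation}
The Bellman equations are $V_T(y)=\ell(x)$ and $V_t=\bT_tV_{t+1}$. The idea of passing to the open ball in the next proof is taken from \cite{BC22}. Combined with Lemma~\ref{lem:atoms}, it makes both a lower bound and continuity in $z$ unnecessary.

\begin{lemma}\label{lem:operator}
Let $f\in\cL_{t+1}$.
\begin{enumerate}
\item[(i)] $\bM_tf$ is l.s.c., $\bT_tf\in\cL_t$, and the infimum in \eqref{eq:operators} is attained by a Borel function of $y$.
\item[(ii)] If $f$ is bounded above and $\varepsilon>0$, the supremum in \eqref{eq:operators} is attained to within $\varepsilon$ by a Borel function of $(y,a)$ whose values are finitely supported.
\item[(iii)] If $f_j\in\cL_{t+1}$ and $f_j\uparrow f$, then $\bT_tf_j\uparrow\bT_tf$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finitely supported $F$, let $I_F(y,a)=\int f(\bG_t(y,a,z))F(dz)$ on the open set where $d_W(F,\mu)<r_t(\mu)$, and let $I_F=-\infty$ elsewhere. The integral is a finite positive combination of l.s.c.\ functions of $(y,a)$, so $I_F$ is l.s.c. By Lemma~\ref{lem:atoms}, $\bM_tf=\sup_FI_F$. This function is l.s.c., and the choice $F=\mu$ shows that it exceeds $-\infty$. The minimum of an l.s.c.\ function over a compact factor is l.s.c.\ and has a Borel minimizer \cite[Proposition 7.33]{BS78}. This proves (i).

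For each rational $c$, the open cover of $\{\bM_tf>c\}$ by the sets $\{I_F>c\}$ has a countable subcover. Hence $\bM_tf=\sup_kI_{F_k}$ for some sequence $(F_k)$. For (ii), choose the first $F_k$ with $I_{F_k}(y,a)>\bM_tf(y,a)-\varepsilon$.

Exchanging two suprema gives $\bM_tf_j\uparrow\bM_tf$. If $c<\bT_tf(y)$, the compact sets $\{a:\bM_tf_j(y,a)\leq c\}$ decrease to the empty set. One of them is then empty, which proves (iii).
\end{proof}

\begin{theorem}\label{thm:dpp}
Under the standing assumptions, $V_t\in\cL_t$ for every $t\leq T$. There is a Borel Markovian control $\varphi^*$ such that, for all $t<T$ and $y\in E_t$,
\begin{equation}\label{eq:dpp}
V_t(y)=\sup_\psi J_t(y,\varphi^*,\psi)=\inf_\varphi\sup_\psi J_t(y,\varphi,\psi)=\sup_\psi\inf_\varphi J_t(y,\varphi,\psi).
\end{equation}
The suprema may be restricted to Borel Markovian selectors with finitely supported values. If $\ell$ is bounded below, then $V_0(x,\mu)<\infty$ if and only if some control satisfies $\ell(X_T)\leq Cw(\mu,Z_{1:T})$ on all paths, for some constant $C$.
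\end{theorem}

\begin{proof}
Lemma~\ref{lem:operator}(i) and backward induction give $V_t\in\cL_t$, together with Borel minimizers $\varphi^*_t$ of $\bM_tV_{t+1}$.

Fix $\psi$ and use $\varphi^*$. We claim that $J_t(y,\varphi^*,\psi)\leq V_t(y)$. We may assume that $\ell^-(X_T)$ is integrable. Let $W_s$ be the conditional expectation of $\ell(X_T)$ given $Z_{t+1:s}$. Almost surely $W_s=\int W_{s+1}\,d\psi_s$, and the integrand has an integrable negative part. Therefore $W_{s+1}\leq V_{s+1}(Y_{s+1})$ a.s.\ implies
\[
W_s\leq\bM_sV_{s+1}(Y_s,\varphi_s^*(Y_s))=V_s(Y_s)\quad\text{a.s.}
\]
The claim follows by backward induction.

Next let $V^m$ solve the Bellman equations for the loss $\ell\wedge m$. Let $\psi^{m,\varepsilon}$ consist of the selectors given by Lemma~\ref{lem:operator}(ii) for the functions $V^m_{s+1}$. Under this selector and any control, the law of the noise is finitely supported, and $\bE[V^m_{s+1}(Y_{s+1})]\geq\bE[V^m_s(Y_s)]-\varepsilon$. Hence
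\[
\inf_\varphi J_t(y,\varphi,\psi^{m,\varepsilon})\geq V^m_t(y)-T\varepsilon.
\]
By Lemma~\ref{lem:operator}(iii), $V_t^m\uparrow V_t$. Since $\sup\inf\leq\inf\sup$, we obtain \eqref{eq:dpp}, also with the restricted class of selectors. The last assertion follows from Lemma~\ref{lem:weight}(i), applied to $\ell(X_T)-\inf\ell$, and from $w\geq1$.
\end{proof}

Since $\varphi^*$ and the nearly optimal selectors are Markovian, the value is unchanged when both players are restricted to Markovian strategies, as they are in \cite{BC22}.

\begin{remark}
If $\ell$ is bounded below, the centers need not be empirical. For positive continuous radii on all of $\cP_p(\bR^d)$, define $I_F$ for every $F\in\cP_p(\bR^d)$. It is l.s.c.\ by Fatou's lemma, and mixing with $\mu$ again gives $\bM_tf=\sup_FI_F$. The same proofs then yield lower semicontinuity, $\varphi^*$ and \eqref{eq:dpp} on $E\times\cP_p(\bR^d)$.
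\end{remark}

\subsection{Existence of Worst-Case Models}\label{sec:worst}

We prepare the main theorem with two lemmas, one for each direction. The first uses the Kuratowski--Ryll-Nardzewski theorem: a measurable correspondence with nonempty closed values in a Polish space has a measurable selection \cite[Theorem 12.13]{Kec95}.

\begin{lemma}\label{lem:attain}
Let $f\in\cL_{t+1}$, let $\cH$ be a $\sigma$-compact metric space, and let $Y:\cH\to E_t$ be continuous. Suppose that $g(u,a,z)=f(\bG_t(Y(u),a,z))$ is finite and continuous. Suppose also that $g^+(u,a,z)=o(|z|^p)$ as $|z|\to\infty$, uniformly for $(u,a)$ in compact sets. Then $(\bT_tf)\circ Y$ is finite and continuous. Moreover there is a Borel map $\psi(y,a)\in\cC_t(\mu)$ on $E_t\times A$, with values supported on at most $n_t+1$ points, that attains $\bM_tf(y,a)$ for all $y\in Y(\cH)$ and $a\in A$.
\end{lemma}

\begin{proof}
Let $\cC'(u)$ be the set of laws supported on at most $n_t+1$ points in the ball attached to $Y(u)$. Put $v(u,a)=\bM_tf(Y(u),a)$. Take $(u_k,a_k)\to(u,a)$ and $F_k=\sum_{j=0}^{n_t}m_{kj}\delta_{z_{kj}}\in\cC'(u_k)$. The $p$-th moments of the $F_k$ are bounded. Pass to a subsequence along which every $m_{kj}$ converges and every $z_{kj}$ either converges or tends to infinity. In the second case $m_{kj}|z_{kj}|^p$ stays bounded, so $m_{kj}\to0$ and $m_{kj}g^+(u_k,a_k,z_{kj})\to0$. Thus $F_k$ converges weakly to a law $F$ carried by the finite limits. As $d_W$ is weakly l.s.c.\ and $r_t$ is continuous, $F\in\cC'(u)$. Along the subsequence,
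\[
\limsup_k\int g(u_k,a_k,\cdot)\,dF_k\leq\int g(u,a,\cdot)\,dF.
\]
Together with Lemma~\ref{lem:atoms}, this shows that $v$ is finite, attained in $\cC'(u)$, and upper semicontinuous. It is l.s.c.\ by Lemma~\ref{lem:operator}. Hence $v$ and $\min_av(\cdot,a)$ are continuous.

Let $\Gamma(u,a)$ be the set of maximizers in $\cC'(u)$. If $F_k\in\Gamma(u_k,a_k)$ above, continuity of $v$ gives $F\in\Gamma(u,a)$. So $\Gamma$ has weakly compact values, and $\{(u,a):\Gamma(u,a)\cap C\neq\emptyset\}$ is closed for every weakly closed $C$. It therefore has a Borel selection $\widetilde\psi$. (On $\cP_p(\bR^d)$, the weak topology and $d_W$ generate the same Borel sets.) The set $Y(\cH)$ is $\sigma$-compact. Applying the selection theorem on countably many compact pieces of $\cH$ gives a Borel right inverse $\iota:Y(\cH)\to\cH$ of $Y$. Set $\psi(y,a)=\widetilde\psi(\iota(y),a)$ on $Y(\cH)$, and $\psi(y,a)=\mu$ elsewhere.
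\end{proof}

The second lemma rests on James' theorem \cite{Jam64}: a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. Its use in attainment questions follows \cite{JST06}, where it is applied to risk measures.

\begin{lemma}\label{lem:james}
Let $\cQ$ be a set of probability measures, and let $b_1,b_2,\ldots$ be nonnegative measurable functions with
\[
\sup_{\bQ\in\cQ}\sum_k\bE_\bQ[b_k]<\infty,\qquad\inf_k\sup_{\bQ\in\cQ}\bE_\bQ[b_k]>0.
\]
Then $\sup_{\bQ\in\cQ}\bE_\bQ[\sum_k\gamma_kb_k]$ is not attained for some $\gamma\in[0,1]^\bN$.
\end{lemma}

\begin{proof}
Let $\cK\subset l^1$ be the set of sequences $u$ for which some $\bQ\in\cQ$ satisfies $|u_k|\leq\bE_\bQ[b_k]$ for all $k$. It is bounded, and for some $\delta>0$ it contains $\delta$ times every unit vector. For $\gamma\in[-1,1]^\bN$,
\[
\sup_{u\in\cK}\sum_k\gamma_ku_k=\sup_{\bQ\in\cQ}\sum_k|\gamma_k|\,\bE_\bQ[b_k],
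\]
and the left side is attained whenever the right side is. If the lemma failed, the closed convex hull of $\cK$ would thus be weakly compact. But the unit vectors have no weak cluster point in $l^1$, since such a point would have all coordinates equal to zero and sum equal to one.
\end{proof}

In the main theorem, $X_T$ is regarded as a function of the initial state, the actions $a=a_{0:T-1}$ and the noise path $z=z_{1:T}$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let the model be continuous and let $\cY\subset E_0$ be closed. Assume that, for every compact $K\subset\cY$,
\begin{equation}\label{eq:growth}
\lim_{|z|\to\infty}\ \sup_{(x,\mu)\in K,\ a\in A^T}\frac{\ell^+(X_T)}{w(\mu,z)}=0.
\end{equation}
Then $V_0$ is finite and continuous on $\cY$. There is a Borel Markovian selector $\psi^*$, with $\psi_t^*$ supported on at most $n_t+1$ points, that attains $\bM_tV_{t+1}(y,a)$ for every action $a$ and every state $y$ reachable from $\cY$. For all $y\in\cY$, all controls $\varphi$ and all selectors $\psi$,
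\begin{equation}\label{eq:saddle}
J_0(y,\varphi^*,\psi)\leq V_0(y)\leq J_0(y,\varphi,\psi^*).
\end{equation}
\item[(ii)] Let $\mu\in\Theta_0$ and let $h:\bR^{dT}\to[0,\infty)$ be continuous. Assume that $h(z)/w(\mu,z)$ does not tend to zero as $|z|\to\infty$. Then there is a continuous uncontrolled model with $0\leq\ell(X_T)\leq h(z)$ in which, for every $x$, the value $V_0(x,\mu)$ is finite and no worst-case model exists. There is also a continuous uncontrolled model with the same bounds in which $V_0(\cdot,\mu)$ is finite and discontinuous.
\end{enumerate}
Consequently, a continuous envelope $h\geq0$ guarantees a saddle point at all states $(x,\mu)$, in all continuous models with $\ell(X_T)\leq h(z)$, if and only if $h=o(w(\mu,\cdot))$. For the bridge radius this means $h(z)=o(|z|)$.
\end{theorem}

\begin{proof}
(i) Let $\cH_t=\cY\times A^t\times\bR^{dt}$ be the space of histories. It is $\sigma$-compact, and $Y_t:\cH_t\to E_t$ is continuous. For compact $K\subset\cY$, let $\epsilon_K(u)$ be the supremum of $\ell^+(X_T)/w$ over initial states in $K$, all actions, and paths with $|z|\geq u$. It is finite by continuity and \eqref{eq:growth}, and it decreases to zero as $u\to\infty$.

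Fix a history of length $t$ that starts in $K$, and continue it with a constant control. On every continuation,
\[
\ell^+(X_T)\leq\epsilon_K(|z_{1:t}|)\,w_t\prod_{s=t}^{T-1}\rho_s(\hF_s,z_{s+1}).
\]
As in Lemma~\ref{lem:weight}, the last product has expectation at most $2^{T-t}$ under every law in $\cQ_t(\hF_t)$. By Theorem~\ref{thm:dpp},
\begin{equation}\label{eq:Vbound}
V_t(Y_t)\leq2^{T-t}\epsilon_K(|z_{1:t}|)\,w_t(\mu,z_{1:t}).
\end{equation}
For histories in a compact subset of $\cH_t$ we have $w_{t+1}\leq C(1+|z_{t+1}|^p)$. So \eqref{eq:Vbound} at time $t+1$ gives $V_{t+1}^+(Y_{t+1})=o(|z_{t+1}|^p)$, uniformly on compact subsets of $\cH_t\times A$.

The function $V_T\circ Y_T$ is finite and continuous. Applying Lemma~\ref{lem:attain} for $t=T-1,\ldots,0$, we find that every $V_t\circ Y_t$ is finite and continuous, and we obtain $\psi_t^*$. Under $\psi^*$ and any control, the law of the noise is finitely supported and
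\[
\bE[V_{t+1}(Y_{t+1})]=\bE[\bM_tV_{t+1}(Y_t,\varphi_t)]\geq\bE[V_t(Y_t)].
\]
This gives the second inequality in \eqref{eq:saddle}. The first is part of Theorem~\ref{thm:dpp}.

(ii) Write $w=w(\mu,\cdot)$. There are $\delta\in(0,1]$ and paths $z^k$ with $|z^{k+1}|\geq|z^k|+3$ and $h(z^k)\geq\delta w(z^k)$. Put
\[
b_k(z)=(1-|z-z^k|)^+\min\{h(z),w(z)\}.
\]
These functions are continuous. Their supports are disjoint and form a locally finite family, and $\sum_kb_k\leq\min\{h,w\}$. Lemma~\ref{lem:weight}(i) gives
\[
\sup_{\bQ\in\cQ_0(\mu)}\sum_k\bE_\bQ[b_k]\leq2^T,\qquad
\sup_{\bQ\in\cQ_0(\mu)}\bE_\bQ[b_k]\geq\delta':=\frac\delta{n_0\cdots n_{T-1}}.
\]
Take $E=\bR\times\bR^{dT}$ and the uncontrolled dynamics
\[
S_t((x^0,x^1,\ldots,x^T),a,z)=(x^0,x^2,\ldots,x^T,z),
\]
so that $X_T=(x^0,Z_{1:T})$. With $\gamma$ from Lemma~\ref{lem:james}, the loss $\ell(x^0,z)=\sum_k\gamma_kb_k(z)$ has a finite value and no worst-case model. The loss $\ell(x^0,z)=\sum_k\min\{1,k|x^0|\}\,b_k(z)$ has value zero when $x^0=0$, and value in $[\delta',2^T]$ otherwise.

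The final statement follows from (i) with $\cY=E\times\{\mu\}$, from (ii), and from Lemma~\ref{lem:weight}(ii).
\end{proof}

\begin{remark}
The threshold depends on how the radius is calibrated. Let $d=p=1$ and $T=2$, and consider the path $z=(N,2N)$. Its weight is of order $N^2$ for deterministic radii, and of order $N$ for the bridge radius. In the second case the first outlier enlarges the ball so much that the second one has conditional probability bounded away from zero.
\end{remark}

\subsection{Infinite Horizon Analysis}\label{sec:infinite}

In this section we use the bridge radius with $0<\alpha\leq1/5$. Let $q$ be the $(1-\alpha/2)$-quantile of the standard normal law, so that $q>1.28$. For $u>1/2$ put
\[
\Lambda(u)=\sum_{k\geq1}\frac{\sqrt k\,(k-1)!}{(u+1)\cdots(u+k)}=\int_0^1x^{u-1}\sum_{k\geq1}\sqrt k\,x(1-x)^{k-1}\,dx.
\]
The inner sum is the expected square root of a geometric variable with mean $1/x$, so it lies strictly between $1$ and $x^{-1/2}$. Hence $\Lambda$ is continuous and strictly decreasing, with $1/u<\Lambda(u)<1/(u-1/2)$. The equation
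\begin{equation}\label{eq:lambda}
q\,\Lambda(\lambda)=1
\end{equation}
therefore has a unique solution, and $q<\lambda<q+1/2$.

For a sample $\zeta_1,\ldots,\zeta_n$ with empirical distribution $\mu$, let $k_\mu(z)=\#\{i:\zeta_i>z\}$. Put
\[
s_n(k)=\frac{q\sqrt{k(n-k)}}{n^{3/2}},\qquad k=0,\ldots,n.
\]
We use the following inequality of Sz\'ekely and Bakirov \cite{SB03}. If $W$ is a positive semidefinite quadratic form in a centered Gaussian vector and $\bE[W]=1$, then $\bP(W>x)\leq\bP(\chi_1^2>x)$ for all $x\geq1.54$. This is the reason for the restriction on $\alpha$.

\begin{lemma}\label{lem:linear}
For $\mu\in\Theta_t$ we have $r_t(\mu)\leq\int_\bR s_{n_t}(k_\mu(z))\,dz$. Equality holds if $\mu$ has exactly two atoms.
\end{lemma}

\begin{proof}
In the notation of \eqref{eq:bridge}, let $\sigma_i=\sqrt{i(n-i)}/n$ be the standard deviation of $B(i/n)$. Put $c_i=\sigma_i(\zeta_{i+1}-\zeta_i)$ and $\Sigma=\sum_ic_i$. The integral in the statement equals $q\Sigma/\sqrt n$. By Jensen's inequality,
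\[
\left(\frac{H(\mu)}\Sigma\right)^2\leq\sum_i\frac{c_i}\Sigma\,\frac{B(i/n)^2}{\sigma_i^2}.
\]
The right side is a positive semidefinite quadratic form with mean one, and $q^2>1.54$. Hence $\bP(H(\mu)>q\Sigma)\leq\alpha$. If $\mu$ has two atoms, then $H(\mu)/\Sigma$ is the modulus of a standard normal variable.
\end{proof}

The next result gives the exact order at which nature can inflate the sample and the balls. Sampling from the running empirical distribution is a P\'olya urn \cite{BM73}. Equation \eqref{eq:lambda} was suggested by the embedding of urns in branching processes \cite{AK68}, where $\lambda$ plays the role of a Malthusian parameter. The proof does not use the embedding.

\begin{proposition}\label{prop:exponent}
Take the bridge radius with $\alpha\leq1/5$. For all $\mu\in\Theta_0$ and all nonnegative sequences $(\beta_t)$ and $(\gamma_t)$,
\[
\sup_{\bQ\in\cQ_0(\mu)}\bE_\bQ\Big[\sum_{t\geq1}\big(\beta_tD_t+\gamma_tr_t(\hF_t)\big)\Big]\ \asymp\ D(\mu)\sum_{t\geq1}\big(\beta_tt^\lambda+\gamma_tt^{\lambda-1}\big).
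\]
The constants depend only on $\alpha$ and $t_0$. In particular, $\sup_\bQ\bE_\bQ[r_t(\hF_t)]\asymp D(\mu)\,t^{\lambda-1}$ for $t\geq1$.
\end{proposition}

\begin{proof}
By monotone convergence we may assume that only finitely many weights are nonzero. In this proof we index everything by the sample size $n=t_0+t$, and give zero weights to $n=t_0$. Put $U_n=0$ beyond the last nonzero weight, and recursively
\[
U_n(\mu)=\beta_nD(\mu)+\gamma_nr_n(\mu)+\sup_{F\in\cC_n(\mu)}\int U_{n+1}(R_n(\mu,z))F(dz).
\]
Theorem~\ref{thm:dpp}, applied with a state that stores the noise path, shows that the supremum in the statement is $U_{t_0}(\mu)$. Each $U_n$ is l.s.c.\ by Lemma~\ref{lem:operator}. Multiplying the sample by $c>0$ multiplies $U_n$ by $c$, because the same is true of $D$, $r_n$ and $d_W$.

\emph{Step 1: a linear recursion.} On $\{0,\ldots,n\}$, let $e_n$ be the indicator of $\{0<k<n\}$. For a function $\phi$ on $\{0,\ldots,n+1\}$, put
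\[
P_n\phi(k)=\Big(1-\frac kn\Big)\phi(k)+\frac kn\,\phi(k+1),\qquad k=0,\ldots,n.
\]
Put $\phi_n=0$ beyond the last nonzero weight, and
\begin{equation}\label{eq:phi}
\phi_n=\beta_ne_n+\gamma_ns_n+P_n\phi_{n+1}+\phi_{n+1}(1)\,s_n.
\end{equation}
We claim that $\phi_n$ is nonnegative and concave, is symmetric under $k\mapsto n-k$, and vanishes at $0$ and $n$. The functions $e_n$ and $s_n$ have these properties. Direct substitution shows that $P_n$ preserves all of them except possibly concavity. If $\phi$ has increments $d_k=\phi(k+1)-\phi(k)$, then
\[
P_n\phi(k+1)-P_n\phi(k)=\frac{(n-k)d_k+(k+1)d_{k+1}}n.
\]
This is $(n+1)/n$ times a convex combination of $d_k$ and $d_{k+1}$. It is nonincreasing in $k$ when $d_k$ is, which proves the claim. In particular, all increments of $\phi_n$ are bounded in modulus by $\phi_n(1)$.

\emph{Step 2: upper bound.} We show by backward induction that $U_n(\mu)\leq\int\phi_n(k_\mu(z))\,dz$. Let $F\in\cC_n(\mu)$ and $\overline F(z)=F((z,\infty))$. A new point drawn from $F$ raises $k_\mu(z)$ by one with probability $\overline F(z)$. By the induction hypothesis, Tonelli's theorem and Step 1,
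\begin{align*}
\int U_{n+1}(R_n(\mu,\cdot))\,dF
&\leq\int\big[(1-\overline F)\,\phi_{n+1}(k_\mu)+\overline F\,\phi_{n+1}(k_\mu+1)\big]dz\\
&\leq\int P_n\phi_{n+1}(k_\mu)\,dz+\phi_{n+1}(1)\int\Big|\overline F-\frac{k_\mu}n\Big|\,dz.
\end{align*}
The last integral is $d_W(F,\mu)\leq r_n(\mu)$. Lemma~\ref{lem:linear} and the identity $D(\mu)=\int e_n(k_\mu)\,dz$ complete the induction.

\emph{Step 3: lower bound.} Let $\nu_{n,k}=(1-k/n)\delta_0+(k/n)\delta_1$. For large $N$, let nature move mass $r_n(\mu)/N$ from an atom $\zeta$ of $\mu$ to $\zeta+N$. After division by $N$, the sample of $R_n(\mu,\zeta+N)$ converges to that of $\nu_{n+1,1}$. By homogeneity and lower semicontinuity,
\[
\liminf_{N\to\infty}\frac1N\,U_{n+1}(R_n(\mu,\zeta+N))\geq U_{n+1}(\nu_{n+1,1}).
\]
The mass removed from $\zeta$ has no effect in the limit, since $U_{n+1}$ is finite by Step 2. Therefore
\begin{equation}\label{eq:lower}
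U_n(\mu)\geq\beta_nD(\mu)+\gamma_nr_n(\mu)+\int U_{n+1}(R_n(\mu,\cdot))\,d\mu+r_n(\mu)\,U_{n+1}(\nu_{n+1,1}).
\end{equation}
For $0<k<n$, Lemma~\ref{lem:linear} gives $r_n(\nu_{n,k})=s_n(k)$. Comparing \eqref{eq:lower} with \eqref{eq:phi}, we obtain $U_n(\nu_{n,k})\geq\phi_n(k)$ by backward induction. Then \eqref{eq:lower} yields $U_{t_0}(\mu)\geq r_{t_0}(\mu)\phi_{t_0+1}(1)$ for every $\mu$. On the other hand, Step 1 gives $\phi_{t_0}\leq(t_0+1+q)\,\phi_{t_0+1}(1)\,e_{t_0}$. By Step 2 and Lemma~\ref{lem:radius},
\begin{equation}\label{eq:reduction}
U_{t_0}(\mu)\asymp D(\mu)\,\phi_{t_0+1}(1).
\end{equation}

\emph{Step 4: a renewal equation.} Let $n\geq3$. Since \eqref{eq:phi} is linear,
\[
\phi_n(1)=\sum_{N\geq n}\big(\beta_N\sfb(n,N)+\gamma_N\sfa(n,N)\big)
\]
with coefficients that do not depend on the weights. From $P_Ne_{N+1}=e_N$ we get
\begin{equation}\label{eq:b}
\sfb(n,n)=1,\qquad\sfb(n,N+1)=\sfb(n,N)+\sfa(n,N).
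\end{equation}
Let $(\xi_m)_{m\geq n}$ be the urn with transition operators $P_m$ and $\xi_n=1$. Put $\kappa(n,m)=\bE[s_m(\xi_m)]$. Iterating \eqref{eq:phi} gives
\begin{equation}\label{eq:renewal}
\sfa(n,N)=\kappa(n,N)+\sum_{m=n}^{N-1}\kappa(n,m)\,\sfa(m+1,N).
\end{equation}

We compare $\kappa$ with $\widetilde\kappa(n,m)=q\,\bE[\xi_m^{1/2}]/m$. The processes $\xi_m/m$ and $\xi_m(\xi_m+1)/(m(m+1))$ are martingales. With $x=m/n$, this gives $\bE[\xi_m]=x$ and $\bE[\xi_m^2]\leq2x^2$. By the Cauchy--Schwarz inequality,
\[
\bE[\xi_m^{3/2}]\leq\sqrt2\,x^{3/2},\qquad
\sqrt x\geq\bE[\xi_m^{1/2}]\geq\frac{x^2}{\bE[\xi_m^{3/2}]}\geq\sqrt{x/2}.
\]
Since $\sqrt k\,(1-k/m)\leq m\,s_m(k)/q\leq\sqrt k$, it follows that, uniformly in $3\leq n\leq m$,
\begin{equation}\label{eq:kappa}
\Big(1-\frac2n\Big)\widetilde\kappa(n,m)\leq\kappa(n,m)\leq\widetilde\kappa(n,m),\qquad\widetilde\kappa(n,m)\asymp(nm)^{-1/2}.
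\end{equation}

Let $\pi_m=\Gamma(m)/\Gamma(m+\lambda)\asymp m^{-\lambda}$, where $\Gamma$ is the gamma function. Then $\pi_m=(1+\lambda/m)\pi_{m+1}$. For $p_m(k)=\bP(\xi_m=k)$, the forward equation of the urn becomes
\[
\pi_{m+1}p_{m+1}(k)-\pi_mp_m(k)=\frac{\pi_{m+1}}m\big[(k-1)p_m(k-1)-(k+\lambda)p_m(k)\big].
\]
Sum over $m\geq n$ and put $g_k=\sum_{m\geq n}p_m(k)\pi_{m+1}/m$. We get $(1+\lambda)g_1=\pi_n$, and $(k+\lambda)g_k=(k-1)g_{k-1}$ for $k\geq2$. Hence $\sum_k\sqrt k\,g_k=\pi_n\Lambda(\lambda)$. By \eqref{eq:lambda}, the numbers
\[
\omega(n,m)=\widetilde\kappa(n,m)\,\pi_{m+1}/\pi_n,\qquad m\geq n,
\]
sum to one. By \eqref{eq:kappa}, their tails satisfy
\[
\tau(n,N):=\sum_{m\geq N}\omega(n,m)\asymp(n/N)^{\lambda-1/2},\qquad3\leq n\leq N.
\]

\emph{Step 5: the exponent.} Fix $N$ and put $\eta_n=N\,\sfa(n,N)\,\pi_N/\pi_n$. By \eqref{eq:kappa} we have $N\kappa(n,N)\pi_N/\pi_n\asymp\tau(n,N)$. So \eqref{eq:renewal} yields constants $c_1,c_2>0$, independent of $n$ and $N$, such that
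\[
c_1\tau(n,N)+\Big(1-\frac2n\Big)\sum_{m=n}^{N-1}\omega(n,m)\eta_{m+1}\ \leq\ \eta_n\ \leq\ c_2\tau(n,N)+\sum_{m=n}^{N-1}\omega(n,m)\eta_{m+1}.
\]
Backward induction from $n=N$ gives $\eta_n\leq c_2$.

Since $\tau(n,2n)$ is bounded away from zero, there is $\vartheta\in(0,1)$ with $\sum_{m\geq n}\omega(n,m)/(m+1)\leq\vartheta/n$ for all $n$. Put $L=2/(1-\vartheta)$. Then $\eta_n\geq c_1(1-L/n)$, because the hypothesis for the larger indices implies
\[
\eta_n\geq c_1\Big(1-\frac2n\Big)\sum_{m\geq n}\omega(n,m)\Big(1-\frac L{m+1}\Big)\geq c_1\Big(1-\frac2n\Big)\Big(1-\frac{L\vartheta}n\Big)\geq c_1\Big(1-\frac Ln\Big).
\]
Thus $\sfa(n,N)\asymp N^{\lambda-1}$ for each fixed $n>L$. For $3\leq n\leq L$ the upper bound is already proved. For the lower bound, fix $m>L$ and use $\sfa(n,N)\geq\kappa(n,m)\sfa(m+1,N)$ when $N>m$, and $\sfa(n,N)>0$ for the finitely many other $N$. By \eqref{eq:b}, $\sfb(n,N)\asymp N^\lambda$. Taking $n=t_0+1$ in \eqref{eq:reduction} finishes the proof.
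\end{proof}

We now turn to the infinite horizon game. Let every $S_t$ be continuous and let $\ell_t:E\to[0,\infty)$, $t\geq1$, be continuous. In the rest of this section, $J_0(y,\varphi,\psi)$ is the expectation of $\sum_{t\geq1}\ell_t(X_t)$. Given a nonnegative sequence $\beta$, we call such a model \emph{$\beta$-sublinear} if it has the following property. For every compact $K\subset E$ there is a nondecreasing $h:[0,\infty)\to[0,\infty)$, with $h(u)=o(u)$ as $u\to\infty$, such that
\[
\ell_t(X_t)\leq\beta_t\,h(|z_{1:t}|)
\]
for all $t\geq1$, all $X_0\in K$, all actions and all noise paths.

\begin{theorem}\label{thm:infinite}
Take the bridge radius with $\alpha\leq1/5$, and let $\lambda$ solve \eqref{eq:lambda}.
\begin{enumerate}
\item[(i)] Suppose that $\sum_t\beta_tt^\lambda<\infty$. In every $\beta$-sublinear model, the equations $V_t=\bT_t(\ell_{t+1}+V_{t+1})$, $t\geq0$, have a nonnegative l.s.c.\ solution such that $V_0$ is finite and continuous on $E_0$. There are Borel Markovian strategies $\varphi^*$ and $\psi^*$, with $\psi^*_t$ supported on at most $n_t+1$ points, for which \eqref{eq:saddle} holds on $E_0$. In particular, $V_0$ is the value of the game.
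\item[(ii)] Suppose that $\sum_t\beta_tt^\lambda=\infty$, and let $\mu\in\Theta_0$. There is an uncontrolled $\beta$-sublinear model that has a finite value and no worst-case model at every state $(x,\mu)$. There is another whose value at these states is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $V_N^N=0$ and $V_t^N=\bT_t(\ell_{t+1}+V_{t+1}^N)$ for $t<N$. Appending the accumulated loss to the state, we see from Theorem~\ref{thm:dpp} that $V^N_t$ is the value for the loss $\sum_{s=t+1}^N\ell_s(X_s)$. It increases with $N$ to a function $V_t\in\cL_t$. By Lemma~\ref{lem:operator}, the $V_t$ solve the stated equations and have Borel minimizers $\varphi_t^*$.

Proposition~\ref{prop:exponent}, with $n_t$ in place of $t_0$, gives
\begin{equation}\label{eq:range}
\sup_{\bQ\in\cQ_t(\hF_t)}\bE_\bQ[D_s]\leq C_t(1+D_t)\,s^\lambda,\qquad s>t.
\end{equation}
Let the initial state range over a compact subset of $E_0$. Then $|z_{1:s}|\leq D_s+C$. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $\ell_s(X_s)\leq\beta_s(C_\varepsilon+\varepsilon D_s)$ for all $s$. It follows that, for $N\geq t$,
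\begin{equation}\label{eq:tail}
V^N_t(Y_t)\leq V_t(Y_t)\leq V_t^N(Y_t)+\big(C_\varepsilon+\varepsilon C_t(1+D_t)\big)\sum_{s>N}\beta_ss^\lambda.
\end{equation}

Take $N=t$ in \eqref{eq:tail}. We see that $V_t(Y_t)$ is finite. As $\varepsilon$ is arbitrary, we also get $\ell_t(X_t)+V_t(Y_t)=o(|z_t|)$ for $t\geq1$, uniformly when the rest of the history stays in a compact set. The same holds with $V_t^N\leq V_t$ in place of $V_t$. By Lemma~\ref{lem:attain} and backward induction, $V_t^N\circ Y_t$ is continuous on $E_0\times A^t\times\bR^t$. By \eqref{eq:tail} it converges to $V_t\circ Y_t$ uniformly on compact sets, so the limit is continuous too. Lemma~\ref{lem:attain}, applied to $\ell_{t+1}+V_{t+1}$, now provides $\psi_t^*$.

Under $(\varphi^*,\psi)$, the Bellman equations and $V_N\geq0$ give $\bE[\sum_{s\leq N}\ell_s(X_s)]\leq V_0(y)$ for all $N$. This is the first inequality in \eqref{eq:saddle}. Under $(\varphi,\psi^*)$ they give
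\[
V_0(y)\leq J_0(y,\varphi,\psi^*)+\bE[V_N(Y_N)].
\]
Only finitely many histories of length $N$ have positive probability under $(\varphi,\psi^*)$. Continuing each of them by an arbitrary law in $\cQ_N(\hF_N)$ produces an element of $\cQ_0(\mu)$. Consequently
\[
\bE[V_N(Y_N)]\leq C\sum_{s>N}\beta_s\,\bE\Big[\sup_{\bQ\in\cQ_N(\hF_N)}\bE_\bQ[1+D_s]\Big]\leq C\sum_{s>N}\beta_s\sup_{\bQ\in\cQ_0(\mu)}\bE_\bQ[1+D_s].
\]
The right side tends to zero by \eqref{eq:range} with $t=0$. This proves the second inequality.

(ii) Choose continuous functions $\chi_k:\bR\to[0,1]$ with disjoint supports in $[0,1]$, and points $u_k$ with $\chi_k(u_k)=1$. For a finite set $I_k\subset\{2,3,\ldots\}$ and a number $N_k\geq1$, put
\[
\widetilde b_k(z)=\chi_k(z_1)\sum_{t\in I_k}\beta_t\min\{1+|z_{1:t}|,N_k\},\qquad
m_k=\sup_{z_1}\ \sup_{\bQ\in\cQ_1(R_0(\mu,z_1))}\bE_\bQ[\widetilde b_k(z_1,\cdot)].
\]
The number $m_k$ is finite because $\widetilde b_k$ is bounded. We have $D_t\leq C(1+|z_{1:t}|)$, and every tail of $\sum_t\beta_tt^\lambda$ diverges. Apply Proposition~\ref{prop:exponent} from the sample $R_0(\mu,u_k)$ and use monotone convergence. We can then choose disjoint sets $I_k$ and numbers $N_k$, one $k$ after another, so that $m_k\geq2^k$.

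Put $b_k=\widetilde b_k/m_k$. For $\bQ\in\cQ_0(\mu)$, conditioning on $Z_1$ gives
\[
\sum_k\bE_\bQ[b_k]\leq\sum_k\bQ(\chi_k(Z_1)>0)\leq1.
\]
As in Lemma~\ref{lem:weight}, nature can give any chosen $z_1\in[0,1]$ probability at least $c:=\min_{z\in[0,1]}1/(t_0\rho_0(\mu,z))>0$. Hence $\sup_\bQ\bE_\bQ[b_k]\geq c$ for all $k$.

For $0\leq\gamma_k\leq k$, the sum $\sum_k\gamma_kb_k$ is the total loss of a continuous uncontrolled model with state $X_t=(z_1,|z_{1:t}|)\in\bR^2$, $t\geq1$. Its losses are
\[
\ell_t(x^1,x^2)=\frac{\gamma_k\beta_t}{m_k}\,\chi_k(x^1)\min\{1+|x^2|,N_k\},\qquad t\in I_k,
\]
and $\ell_t=0$ at all other times. The model is $\beta$-sublinear with $h(u)=\sum_kk2^{-k}\min\{1+u,N_k\}$, which is $o(u)$ by dominated convergence. The sequence $\gamma$ from Lemma~\ref{lem:james} gives the first model. The choice $\gamma_k=k$ gives the second.
\end{proof}

\begin{remark}
Geometric discounting always satisfies the condition in (i). The size of $\lambda$ is due to recalibrating the radius on data that nature influences. For $d=p=1$ and deterministic radii $r_t=c/\sqrt{n_t}$, the conditional mean of $D_{t+1}-D_t$ is at most $r_t$. Equality holds when nature spends its budget on moving the largest atom to the right. Then $\sup_\bQ\bE_\bQ[D_t]\asymp\sqrt t$, with a single law optimal for all $t$, and the proof of Theorem~\ref{thm:infinite} applies with $1/2$ in place of $\lambda$. Proposition~\ref{prop:exponent} concerns the laws available to nature, so it does not conflict with the shrinking of the balls under a fixed i.i.d.\ law. We have not determined the exponent for $\alpha>1/5$.
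\end{remark}

\section{Adaptive Robust Utility Maximization}\label{sec:utility}

Consider the market of \cite[Section 3]{BC22}, with the bridge radius for any $\alpha\in(0,1)$ and a finite horizon. The investor puts a fraction $\varphi_t\in A=[0,\bar a]$ of wealth, where $0<\bar a\leq1$, in a stock with log-return $Z_{t+1}$. The rest earns interest at rate $\varrho\geq0$. Wealth takes values in $E=(0,\infty)$ and follows
\[
X_{t+1}=X_t\big((1-\varphi_t)(1+\varrho)+\varphi_te^{Z_{t+1}}\big).
\]
We take $\ell=-U$ for a utility function $U$. Requiring $\ell$ to be bounded below would exclude the logarithm and all positive powers. The results above need neither an upper bound on $U$ nor concavity.

\begin{proposition}\label{prop:utility}
Let $U:(0,\infty)\to\bR$ be nondecreasing and upper semicontinuous. Then the value is finite, the Bellman principle \eqref{eq:dpp} holds, and there is an optimal Borel Markovian trading strategy. Suppose in addition that $U$ is continuous, and that either $\bar a<1$ or $U^-(x)=o(|\log x|)$ as $x\downarrow0$. Then the value is jointly continuous in the initial wealth and the historical sample. In this case there is a Borel Markovian saddle point under which at most $\prod_{t<T}(t_0+t+1)$ return scenarios occur.
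\end{proposition}

\begin{proof}
Theorem~\ref{thm:dpp} applies and gives $V_0>-\infty$. Holding no stock shows that $V_0(x,\mu)\leq-U(x)$. For every strategy,
\[
X_T\geq x\max\{(1-\bar a)^T,e^{-T|z|}\}.
\]
Under either additional hypothesis, $\ell^+(X_T)=U^-(X_T)=o(|z|)$, uniformly in the actions and locally uniformly in $x$. By Lemma~\ref{lem:weight}(ii), condition \eqref{eq:growth} holds with $\cY=E_0$. Theorem~\ref{thm:main} gives the remaining assertions.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the selector in Proposition~\ref{prop:utility} is a worst case against every action. For $\bar a=1$ this property can fail if $o(|\log x|)$ is weakened to $O(|\log x|)$. The utility $U(x)=\log x-\sqrt{1+(\log x)^2}$ is increasing, concave and bounded above. With $T=1$ and $a=1$, the loss is a function of $z$ whose slope lies in $(-2,0)$ and tends to $-2$ as $z\to-\infty$. The argument of Example~\ref{ex:fail} shows that its supremum over the ball is not attained.
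\end{remark}

\end{document}
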